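\documentclass[11pt,a4paper,oneside,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}

\begin{document}
\title{A short proof for ergodic optimal liquidations in DeFi}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the ergodic liquidation theorem of Cao and \v{S}i\v{s}ka, in corrected form.
Their model has symmetric compound Poisson liquidations, linear temporary and permanent price impacts $k$ and $b$, and a quadratic inventory penalty $\phi$.
For $b<2\sqrt{k\phi}$ we show that the normalised finite-horizon and discounted values converge to the optimal long-term average reward, which is explicit.
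This condition is missing from the original statement and is necessary. Moreover, the squared mean liquidation size in the original formula must be replaced by the second moment.
For larger $b$ the conclusions persist if the terminal penalty exceeds $b/2-\sqrt{k\phi}$ and, on the infinite horizon, the mean square inventory is required to grow sublinearly.
The proof completes a square and applies $(x+y)^2\geq 4xy$ along each path. It uses no dynamic programming, stochastic integration or Gr\"onwall argument.
\end{abstract}

\keywords{Ergodic control, Optimal execution, Decentralised finance, Completion of squares}

\maketitle

\section{Introduction}

A derivatives exchange in decentralised finance (DeFi) may deal with a trader who runs out of margin by taking over both the position and the remaining collateral.
The exchange then holds an inventory that it did not choose.
Selling quickly moves the price, selling slowly leaves it exposed, and further long and short positions arrive in the meantime.

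Cao and \v{S}i\v{s}ka~\cite{CS} model this trade-off as an ergodic control problem.
Their main result~\cite[Theorem 2.1]{CS} gives a formula for the best long-term average reward and identifies it as the limit of a finite-horizon problem and of a discounted problem.
Their proof solves the Hamilton--Jacobi--Bellman (HJB) equation of each auxiliary problem, verifies both solutions and computes their limits.
For the identification of the limit with the ergodic value, they refer to an analogous argument in~\cite{CSST}.
Only the leading term of each value function is needed in the end, which suggests a question.

{\em Can the three values be identified at once, without solving either auxiliary problem?}

We show that they can, in three steps.
\begin{enumerate}[i)]
\item We write the expected reward up to time $T$ in terms of a linear function of $T$, a terminal term and the integral of a square.
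\item We show that the square absorbs the terminal term, under an exact condition on the permanent price impact.
\item We divide the resulting bound by $T$, or average it over an exponentially distributed $T$.
\end{enumerate}

\subsection{Existing literature}
Execution with linear price impact and a quadratic risk term is treated by Almgren and Chriss~\cite{AC}; see also~\cite{CJP}.
Finite-horizon problems with a random inflow of positions are studied in~\cite{NWZ,BBG}.
For the connection between ergodic, discounted and finite-horizon control, see Arisawa and Lions~\cite{AL}.

The problem is linear-quadratic, and completing the square is the classical method for such problems.
The numbers $b/2\pm\sqrt{k\phi}$ that appear below are the two roots of the algebraic Riccati equation, whose roles were explained by Willems~\cite{W}.
Comparing an arbitrary trajectory with the optimal one, so that the noise cancels, is also a known device; see Belkina, Kabanov and Presman~\cite{BKP}.
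Ergodic linear-quadratic problems with Brownian noise are analysed in~\cite{MWY,JJSY}.

The closest argument to ours is that of Lin and Touzi~\cite[Theorem 3.8 and Section 4]{LT}.
They bound the accumulated cost uniformly over controls and horizons and then integrate the bound against an averaging kernel, and our proof has the same outline.
They obtain the bound from an ergodic HJB equation and the It\^o--Wentzell formula, using coercivity of the running cost to set up a differential inequality which they then integrate.
Their setting allows multidimensional states and random coefficients, but has no jumps and no terminal penalty.
No result from the works above is used in our proofs.

\subsection{Ergodic formulation of the optimal liquidation problem}
The theorem in question concerns the reduced problem~\cite[equations (11)--(15)]{CS}, whose only state variable is the inventory.
Long and short positions arrive at the jump times of Poisson processes $N^+$ and $N^-$, each of intensity $\lambda>0$.
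Their sizes form two i.i.d.\ sequences $(\zeta_i^+)$ and $(\zeta_i^-)$ with common mean $\eta>0$ and finite second moments.
These four objects are independent.
If the exchange starts from $q\in\mathbb R$ and sells at speed $\nu_t$, its inventory is
\begin{equation}\label{inventory}
Q_t^\nu=Z_t-\int_0^t\nu_u\dd u\,,\qquad
Z_t=q+\sum_{i=1}^{N_t^+}\zeta_i^+-\sum_{i=1}^{N_t^-}\zeta_i^-\,.
\end{equation}
Its running reward is
\begin{equation}\label{reward}
F(q,\nu)=c-k\nu^2-b\nu q-\phi q^2\,,\qquad c=2r\lambda\eta S_0\,.
\end{equation}
Here $k>0$ and $b\geq0$ are the temporary and permanent price impacts, and $\phi>0$ is the risk aversion.
The constant $c$ is the income from collateral, with $r$ the inverse leverage and $S_0$ the initial price.

The optimal average reward will be identified with
\begin{equation}\label{constant}
\hat\gamma=2r\lambda\eta S_0-m\Big(\frac b2+\sqrt{k\phi}\Big)\,,\qquad
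m=\lambda\,\E\big[(\zeta_1^+)^2+(\zeta_1^-)^2\big]\,.
\end{equation}
For constant sizes we have $m=2\lambda\eta^2$, and~\eqref{constant} becomes the expression
$2r\lambda\eta S_0-\lambda\eta^2b-2\lambda\eta^2\sqrt{k\phi}$ of~\cite{CS}.

\subsection{Our contribution}
The obstacle to a direct proof is that completing the square leaves a term in $\E[(Q_T^\nu)^2]$ with the unfavourable sign, and admissibility puts no limit on its growth.
We keep the square, which is usually discarded, and observe that on every path
\[
k\int_0^T\Big(\nu_t-\sqrt{\phi/k}\;Q^\nu_t\Big)^2\dd t\;\geq\;2\sqrt{k\phi}\,\big(Q^\nu_T-Q_T^*\big)^2\,,
\]
where $Q^*$ is the inventory under the candidate optimal control.
This is $(x+y)^2\geq4xy$, integrated once.
All that remains is to maximise a quadratic polynomial in $Q_T^\nu$.

Compared with~\cite{CS}, this removes both HJB equations, the Riccati differential equation, both verification arguments and the appeal to~\cite{CSST}.
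Compared with an adaptation of~\cite{LT} to this model, it removes the stochastic calculus, the coercivity estimate and the differential inequality.
The proof also gives errors of order $1/T$ and $\beta$ in the two limits.
Finally, the statement in~\cite{CS} is not true in the generality in which it is printed.
Section~\ref{sharpness} shows that our theorem covers every case of the model above in which it is true.

\section{Results}

Let $\mathbb F=(\mathcal F_t)_{t\geq0}$ be generated by the arrival times and sizes observed so far, together with an independent Brownian motion which drives the price in~\cite{CS}.
The process $Z-q$ is a centred compound Poisson process, so
\begin{equation}\label{martingale}
Z\text{ is a c\`adl\`ag $\mathbb F$-martingale with }Z_0=q\text{ and }\E[Z_t^2]=q^2+mt\,.
\end{equation}
We use nothing else about the noise.

As in~\cite{CS}, the class $\mathcal A[0,T]$ consists of the progressively measurable real processes $\nu$ with $\E\int_0^T\nu_t^2\dd t<\infty$.
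The class $\mathcal A$ consists of the processes on $[0,\infty)$ that belong to $\mathcal A[0,T]$ for every $T$.
We also consider the smaller class
\[
\mathcal A_0=\Big\{\nu\in\mathcal A:\ \lim_{T\to\infty}\tfrac1T\,\E\big[(Q_T^\nu)^2\big]=0\Big\}\,.
\]

\subsection{The ergodic constant and an optimal Markov control}
Write
\[
R_T(\nu)=\E\int_0^TF(Q_t^\nu,\nu_t)\dd t\,,\qquad
J_\beta(\nu)=\E\int_0^\infty e^{-\beta t}F(Q_t^\nu,\nu_t)\dd t\,.
\]
For a terminal penalty $\alpha\geq0$, the finite-horizon value is
\begin{equation}\label{finite}
v(0,q;T)=\sup_{\nu\in\mathcal A[0,T]}\Big\{R_T(\nu)-\alpha\,\E\big[(Q_T^\nu)^2\big]\Big\}\,.
\end{equation}
The discounted value, for $\beta>0$, and the ergodic constant are
\begin{equation}\label{infinite}
v_\beta(q)=\sup_{\nu\in\mathcal A}J_\beta(\nu)\,,\qquad
\gamma=\sup_{\nu\in\mathcal A}\,\limsup_{T\to\infty}\frac{R_T(\nu)}T\,.
\end{equation}
The first supremum in~\eqref{infinite} runs over the controls for which $J_\beta(\nu)$ is defined.
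In parts ii) and iii) below it is defined, with values in $[-\infty,\infty)$, for every control under consideration.
The following theorem is proved in Section~\ref{proof main}.

\begin{theorem}\label{main}
Let $q\in\mathbb R$ and let $\hat\gamma$ be given by~\eqref{constant}.
\begin{enumerate}[i)]
\item If $\alpha>b/2-\sqrt{k\phi}$, then $v(0,q;T)=\hat\gamma T+O(1)$ as $T\to\infty$.
\item If $b<2\sqrt{k\phi}$, then $\gamma=\hat\gamma$ and $v_\beta(q)=\hat\gamma/\beta+O(1)$ as $\beta\to0$.
\item If $\mathcal A$ is replaced by $\mathcal A_0$ in~\eqref{infinite}, the conclusions of ii) hold for every $b\geq0$.
\end{enumerate}
In particular, if $b<2\sqrt{k\phi}$, then for every $\alpha\geq0$ and $q\in\mathbb R$,
\[
\gamma=\lim_{\beta\to0}\beta v_\beta(q)=\lim_{T\to\infty}\frac1Tv(0,q;T)=\hat\gamma\,.
\]
\end{theorem}

The optimal strategy is the one found in~\cite{CS}; see Section~\ref{proof control} for the proof.

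\begin{corollary}\label{control}
In cases ii) and iii) of Theorem~\ref{main}, the Markov control $\nu^*(q)=\sqrt{\phi/k}\,q$ is admissible and $\lim_{T\to\infty}R_T(\nu^*)/T=\gamma$.
\end{corollary}

Hence, in these cases, $\gamma$ is unchanged if we admit only controls for which $R_T(\nu)/T$ converges, as the definition in~\cite{CS} implicitly does.

\subsection{Necessity of the corrections}\label{sharpness}
The conditions in parts i) and ii) cannot be weakened, as we prove in Section~\ref{proof sharp}.

\begin{prop}\label{sharp}
If $0\leq\alpha\leq b/2-\sqrt{k\phi}$, then $\liminf_{T\to\infty}v(0,q;T)/T>\hat\gamma$.
If $b\geq2\sqrt{k\phi}$, then the values~\eqref{infinite} over $\mathcal A$ satisfy $\gamma\geq c>\hat\gamma$ and $\beta v_\beta(q)\geq c$ for all $\beta>0$.
\end{prop}

The constant printed in~\cite{CS} is also smaller than $c$, and
\[
m=2\lambda\eta^2+\lambda\operatorname{Var}(\zeta_1^+)+\lambda\operatorname{Var}(\zeta_1^-)\,.
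\]
Theorem~\ref{main} and Proposition~\ref{sharp} therefore show that \cite[Theorem 2.1]{CS} holds as printed if and only if $b<2\sqrt{k\phi}$ and the sizes are almost surely constant.

Both discrepancies can be traced in the original proof.
First, the jump part of the generator sends $q^2$ to
$\lambda\E[(q+\zeta_1^+)^2+(q-\zeta_1^-)^2-2q^2]=m$, which is taken to be $2\lambda\eta^2$ in~\cite[Sections 5.2 and 5.3]{CS}.
Second, a destabilising feedback is rejected in~\cite[Section 5.3]{CS} on grounds of admissibility, although $\mathcal A$ contains every linear feedback.
Part iii) covers the reading in which stability is part of admissibility.
Part i) covers the range $\alpha>b/2+\sqrt{k\phi}$ used in~\cite[Section 5.2]{CS}.

The corrections have little effect on the simulations in~\cite{CS}.
With the baseline parameters there, $b=10^{-5}$ is well below $2\sqrt{k\phi}\approx6.3\times10^{-4}$, and $m$ exceeds $2\lambda\eta^2$ by at most half a percent.

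\section{Conclusion}

When $b<2\sqrt{k\phi}$, no strategy improves on the expected reward of proportional disposal by more than a constant, whatever the horizon.
This one estimate identifies the ergodic constant and both of its approximations.
The constant depends on the second moments of the liquidation sizes, so a calibration should estimate these as well as the mean.
The optimal strategy depends on neither.

\section{Proofs}

We write $Q$ for $Q^\nu$ and set
\[
a=\sqrt{\phi/k}\,,\qquad s=ka=\sqrt{k\phi}\,,\qquad h=\frac b2+s\,,\qquad \mu=\max\Big\{q^2,\frac m{2a}\Big\}\,,
\]
so that $\hat\gamma=c-hm$.

\subsection{Second moment of the inventory}\label{moments}
Let $\nu\in\mathcal A[0,T]$ and $A_t=\int_0^t\nu_u\dd u$.
Since $Q=Z-A$ and $A_T^2=2\int_0^T\nu_tA_t\dd t$, we have
\[
Q_T^2=Z_T^2-2\int_0^T\nu_t\,(Z_T-A_t)\dd t\,.
\]
The second moments of $Z$ and $A$ are bounded on $[0,T]$, so the integrand is integrable on $[0,T]\times\Omega$ by the Cauchy--Schwarz inequality.
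By~\eqref{martingale}, $\E[\nu_tZ_T]=\E[\nu_tZ_t]$ for almost every $t$.
Taking expectations gives
\begin{equation}\label{moment}
\E[Q_T^2]=q^2+mT-2\,\E\int_0^T\nu_tQ_t\dd t\,.
\end{equation}

For any $\theta\in\mathbb R$, equation~\eqref{inventory} with the feedback $\nu=\theta Q$ has the pathwise solution
$Q_t=Z_t-\theta\int_0^te^{-\theta(t-u)}Z_u\dd u$.
This process is adapted and c\`adl\`ag with locally bounded second moment, so $\nu\in\mathcal A$.
Let $Q^*$ and $\nu^*=aQ^*$ correspond to $\theta=a$.
By~\eqref{moment}, the function $y(t)=\E[(Q_t^*)^2]$ solves $y'=m-2ay$ with $y(0)=q^2$, and so lies between $q^2$ and $m/(2a)$.
Thus
\begin{equation}\label{stable}
\E[(Q_t^*)^2]\leq\mu\quad\text{for all }t\geq0\,,
\end{equation}
and in particular $\nu^*\in\mathcal A_0$.

\subsection{Finite-time-horizon bounds}

\begin{prop}\label{bounds}
For all $\alpha\geq0$ and $T>0$,
\begin{equation}\label{attained}
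\big|R_T(\nu^*)-\alpha\,\E[(Q_T^*)^2]-\hat\gamma T\big|\leq(h+\alpha)\mu\,.
\end{equation}
If moreover $\kappa:=\alpha+s-b/2>0$, then every $\nu\in\mathcal A[0,T]$ satisfies
\begin{equation}\label{upper}
R_T(\nu)-\alpha\,\E[Q_T^2]\leq\hat\gamma T+\frac{4s^2\mu}{\kappa}\,.
\end{equation}
\end{prop}

\begin{proof}
Since $F(q,\nu)=c-2h\nu q-k(\nu-aq)^2$, identity~\eqref{moment} gives
\begin{equation}\label{square}
R_T(\nu)=\hat\gamma T-hq^2+\E\Big[hQ_T^2-k\int_0^T(\nu_t-aQ_t)^2\dd t\Big]\,.
\end{equation}
For $\nu^*$ the integral vanishes, and~\eqref{attained} follows because $q^2$ and $\E[(Q_T^*)^2]$ both lie in $[0,\mu]$.

For general $\nu$, put $D=Q-Q^*$.
The noise cancels, so $D$ is absolutely continuous with $D_0=0$ and $D'=aQ^*-\nu$.
Therefore $aQ-\nu=D'+aD$, and $(x+y)^2\geq4xy$ yields
\[
k\int_0^T(\nu_t-aQ_t)^2\dd t\geq4ka\int_0^TD_tD_t'\dd t=2s\,(Q_T-Q_T^*)^2\,.
\]
We insert this into~\eqref{square} and drop the nonpositive terms $-hq^2$ and $-2s(Q_T^*)^2$.
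As $h-\alpha-2s=-\kappa$, we obtain
\[
R_T(\nu)-\alpha\,\E[Q_T^2]-\hat\gamma T
\leq\E\big[-\kappa Q_T^2+4s\,Q_TQ_T^*\big]
\leq\frac{4s^2}{\kappa}\,\E[(Q_T^*)^2]\,,
\]
where the last step maximises over $Q_T$.
Now~\eqref{stable} gives~\eqref{upper}.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{proof main}

\begin{proof}
i) The hypothesis says that $\kappa>0$, so the claim follows from~\eqref{attained} and~\eqref{upper}.

ii) As $b<2s$, Proposition~\ref{bounds} applies with $\alpha=0$.
It provides a constant $K$ such that
\begin{equation}\label{sandwich}
R_T(\nu)\leq\hat\gamma T+K\quad\text{and}\quad R_T(\nu^*)\geq\hat\gamma T-K
\qquad\text{for all }\nu\in\mathcal A\,,\ T>0\,.
\end{equation}
Dividing by $T$ and letting $T\to\infty$ gives $\gamma=\hat\gamma$.
Next, $b<2s$ implies $c-F\geq0$.
Writing $e^{-\beta t}=\int_t^\infty\beta e^{-\beta T}\dd T$ and applying Tonelli's theorem to $c-F$, we find
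\begin{equation}\label{abel}
J_\beta(\nu)=\int_0^\infty\beta e^{-\beta T}R_T(\nu)\dd T\,.
\end{equation}
Together with~\eqref{sandwich}, this gives $|v_\beta(q)-\hat\gamma/\beta|\leq K$.

iii) Let $b\geq0$ and $\nu\in\mathcal A_0$.
This time we use $k(D'+aD)^2\geq s(D^2)'+\phi D^2$ in~\eqref{square} and drop $-hq^2$ and $-sD_T^2$, to get
\begin{equation}\label{large b}
R_T(\nu)\leq\hat\gamma T+h\,\E[Q_T^2]-\phi\int_0^T\E[D_t^2]\dd t\,.
\end{equation}
Hence $\limsup_{T\to\infty}R_T(\nu)/T\leq\hat\gamma$.
By~\eqref{attained}, equality holds for $\nu^*\in\mathcal A_0$, so $\gamma=\hat\gamma$.

Since $\nu\in\mathcal A_0$, the integral $\int_0^\infty e^{-\beta t}\E[Q_t^2]\dd t$ is finite.
Thus $J_\beta(\nu)$ is defined and~\eqref{abel} still holds, by Tonelli's theorem applied to $Q^2$ and to $c+b^2Q^2/(4k)-F\geq0$.
Substitute~\eqref{large b} into~\eqref{abel} and use $Q^2\leq2D^2+2(Q^*)^2$.
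For $\beta\leq\phi/(2h)$ this gives
\[
J_\beta(\nu)-\frac{\hat\gamma}\beta
\leq\int_0^\infty e^{-\beta t}\,\E\big[\beta hQ_t^2-\phi D_t^2\big]\dd t
\leq2h\mu\,.
\]
Finally, $J_\beta(\nu^*)\geq\hat\gamma/\beta-h\mu$ by~\eqref{attained} with $\alpha=0$ and~\eqref{abel}.
\end{proof}

\subsection{Proof of Corollary~\ref{control}}\label{proof control}

\begin{proof}
Section~\ref{moments} shows that $\nu^*\in\mathcal A_0\subset\mathcal A$.
By~\eqref{attained} with $\alpha=0$ we have $R_T(\nu^*)/T\to\hat\gamma$, and $\hat\gamma=\gamma$ by Theorem~\ref{main}.
\end{proof}

\subsection{Proof of Proposition~\ref{sharp}}\label{proof sharp}

\begin{proof}
If $0\leq\alpha\leq b/2-s$, then $(b-2\alpha)^2\geq4k\phi$, so the equation $k\theta^2+(b-2\alpha)\theta+\phi=0$ has a real root $\theta$.
The feedback $\nu=\theta Q$ belongs to $\mathcal A$ by Section~\ref{moments}, and it satisfies $F(Q_t,\nu_t)=c-2\alpha\nu_tQ_t$.
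By~\eqref{moment},
\[
v(0,q;T)\geq R_T(\nu)-\alpha\,\E[Q_T^2]=(c-\alpha m)T-\alpha q^2\,.
\]
Since $\alpha<h$ and $m>0$, we have $c-\alpha m>\hat\gamma$, which proves the first claim.
If $b\geq2s$, the same construction with $\alpha=0$ gives a control in $\mathcal A$ along which $F\equiv c$.
This proves the second claim.
\end{proof}

\raggedright
\end{document}
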